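# The Price of Model Mismatch in Federated Reinforcement Learning: The Optimal Speedup Is $N^{1/K}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated reinforcement learning promises that $N$ agents can each collect $N$ times fewer samples. We determine how much of this promise survives when every agent follows one trajectory in its own randomly perturbed copy of a true model, and the goal is the value function of that model. We find the minimax trajectory length in terms of the number of agents, the mismatch, the horizon, the coverage and the mixing time, up to logarithmic factors and a constant factor in the accuracy. The speedup is linear until trajectories become too short to visit every state. Beyond that point it is $N^{1/K}$, where $K$ grows with the required accuracy. For relative perturbations of size $\Delta$, it is $N$ down to error $\Delta^2$, then $N^{1/2}$ down to error $\Delta^3$, then $N^{1/3}$, and so on. If the agents' visit rates may differ freely, the further speedup is at most polylogarithmic. The lower bounds hold even when all raw data are pooled. The upper bound covers evaluation and control, and is attained by $K$ local temporal difference steps with very large Chebyshev step sizes.

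## 1 Introduction

In federated reinforcement learning (FedRL), many agents gather experience in parallel and a server combines what they learn. The main theoretical justification is *linear speedup*: the number of samples that each agent needs falls like $1/N$.

Real agents do not share an environment. Beikmohammadi, Khirirat, Richtárik and Magnússon [1] model this by giving agent $i$ a transition kernel $P_i$ drawn from a distribution centered at a true kernel $P$. They ask whether the agents can jointly recover the value function of $P$, and they leave control for future work. Since the perturbations average out, one might expect linear speedup to persist.

The obstacle is that a perturbation changes both what happens at a state and how often the agent gets there. Pooled data over-represent, at each state, the agents that visit it most. An agent that visits every state many times can normalize its own counts and remove this selection bias. But linear speedup eventually makes each trajectory too short for that. We therefore ask: *how long must each trajectory be for $N$ mismatched agents to learn the true value function?*

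The answer is easiest to read when the horizon and mixing time are constant, coverage is of order $1/|\mathcal S|$, and transition probabilities and visit rates vary across agents by a factor $1+O(\Delta)$. For $N\gg\varepsilon^{-2}$ agents, the optimal length is as follows, up to logarithmic factors and as long as it exceeds one.

| Accuracy | Samples per agent |
|---|---|
| $\Delta^2\ll\varepsilon\ll\Delta$ | $\lvert\mathcal S\rvert/(N\varepsilon^2)$ |
| $\Delta^3\ll\varepsilon\ll\Delta^2$ | $\lvert\mathcal S\rvert/(N\varepsilon^2)^{1/2}$ |
| $\Delta^{K+1}\ll\varepsilon\ll\Delta^K$ | $\lvert\mathcal S\rvert/(N\varepsilon^2)^{1/K}$ |

**Contributions.** The two main theorems hold under both i.i.d. and Markovian sampling.

- We give a **federated algorithm for evaluation and control** that learns the true model's values even when no agent covers the state space (Theorem 1). Each agent communicates once.
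- We prove a **matching lower bound for all estimators** (Theorem 2). To our knowledge, it is the first proof that mean-zero mismatch rules out linear speedup regardless of communication.
- We show that **mismatch, coverage and mixing assumptions alone** allow only a polylogarithmic gain over the time one agent needs to cover the state space (Corollary 1). With linear features on a large state space, an error of order $\Delta^2$ cannot be removed at all (Proposition 1).

## 2 Related Work

### 2.1 Single-agent Algorithms

With a generative model and horizon $H$, order $H^3/\varepsilon^2$ samples per state-action pair are necessary and sufficient up to logarithms [2]. Variance-reduced iterations attain this rate [3, 4], and there are analogues for a single trajectory [5, 6]. Our server loop adapts the recentering and monotonicity ideas of [3, 4] and the total-variance argument of [2].

### 2.2 Federated RL Algorithms

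**Homogeneous environments.** Linear speedup is known under Markovian sampling [7] and under heterogeneous behavior policies [8]. With a generative model it is known at the minimax rate [9].

**Heterogeneous environments.** The averaged environment appears in [10], where kernels are known. Wang, Yang and Su [11] learn its optimal $Q$-function with generative models and leave asynchronous sampling open. With a generative model there is no selection bias. The bounds in [1] contain no coverage parameter, because their error recursion applies the mean update to all states at every step.

Wang, Mitra, Hassani, Pappas and Anderson [12] obtain linear speedup up to a heterogeneity bias. They show that federated TD(0) does incur such a bias, but not that every algorithm must. Drift-correction methods [13, 14] converge to the root of the averaged TD operator. In the tabular case, that root is the value of the visit-weighted kernel, which in general differs from $P$. Likewise, the bound of [15] for pooled transition counts contains a mismatch term that does not decrease with $N$.

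### 2.3 Polynomial Methods in Statistics

Debiasing by polynomial approximation, with lower bounds from moment matching, is an established technique [16]. Higher-order influence functions [17] make a similar trade between bias and variance. The closest statistical work is that of Zeng, Balakrishnan, Han and Kennedy [18] on discrete confounders, since an agent's identity acts as one. Their lower bound treats overlap as a constant, and polynomial corrections can then gain only logarithmic factors. Here states are rare, samples are dependent, and the gains are polynomial. Chebyshev step sizes are classical for linear systems [19], and the view of local updates as a polynomial reweighting of clients appears in [20].

## 3 Model and Background

**Discounted MDP.** Let $\mathcal X=\mathcal S\times\mathcal A$ be finite, let $r:\mathcal X\to[0,1]$ be a known reward, and let $H=1/(1-\gamma)$ for a discount factor $\gamma$. Agent $i$ has a kernel $P_i$ and a stationary behavior policy. These pairs are drawn i.i.d. from an unknown population. The *true model* is $P=\mathbb E P_i$, with optimal values $V^*$ and $Q^*$. Policy evaluation is the case of one action. For $f:\mathcal S\to\mathbb R$, write $Pf(x)$ and $\sigma_x^2(f)$ for the mean and variance of $f$ under $P(\cdot\mid x)$.

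**Sampling.** Let $d_i$ be agent $i$'s stationary distribution on $\mathcal X$, and let $d=\mathbb E d_i$. Each agent observes $T$ transitions $(X_t,S'_t)$ with $S'_t\sim P_i(\cdot\mid X_t)$. Under *i.i.d. sampling*, the $X_t$ are independent draws from $d_i$. Under *Markovian sampling*, the transitions form one trajectory with an arbitrary start.

**Assumption 1 (mismatch).** For all $x$ and $f$, $\ \mathbb E\big[(P_if(x)-Pf(x))^2\big]\le\Delta^2\sigma_x^2(f)$.

This always holds with $\Delta=1$. By Cauchy–Schwarz, it follows from $\mathbb E\,\chi^2(P_i(\cdot\mid x)\,\|\,P(\cdot\mid x))\le\Delta^2$, and hence from the entrywise bound $|P_i-P|\le\Delta P$.

**Assumption 2 (coverage).** Almost surely, $d_i(x)\ge\mu$ and $\Gamma^{-1}\le d_i(x)/d(x)\le\Gamma$ for all $x$, where $\Gamma\in(1,\infty]$.

**Assumption 3 (mixing).** Under Markovian sampling, each agent's state chain is within $1/4$ of stationarity in total variation after $\tau$ steps from any start, where $\tau\ge4$ is an integer. Under i.i.d. sampling we set $\tau=1$.

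Our rates are expressed through
$$B=\Delta H^{3/2},\qquad \rho=\frac{\Gamma-1}{\Gamma+1},\qquad N_0=\frac{H^3(\Delta^2+1/\tau)}{\varepsilon^2},\qquad \Phi_K(z)=\max\{z,z^{1/K}\}.$$
Here $B$ is the scale of the error that a lone agent cannot avoid. At $N=N_0$, the optimal trajectory length falls to the covering scale $\tau/\mu$.

## 4 Chebyshev Local Steps under Model Mismatch

A *block* consists of $\tau$ consecutive transitions. Under Markovian sampling, an agent discards $L\tau$ transitions before each block, where $L$ is the logarithmic factor in Theorem 1. It forms $K$ *batches* of $m$ blocks each.

Put $\rho'=\rho(1+1/K)$ and
$$u_j=\frac{1+\rho'^2+2\rho'\cos\frac{(2j-1)\pi}{2K}}{1-\rho'^2},\qquad j=1,\dots,K.$$
Given a target $f$ and an estimate $\hat d$ of $d$, the agent starts from $y_0=0$ and takes $K$ temporal difference steps with the target frozen:
$$y_j(x)=y_{j-1}(x)+\frac{1}{u_j\,\hat d(x)\,m\tau}\sum_{t\in\text{batch }j}\mathbf 1\{X_t=x\}\big(f(S'_t)-y_{j-1}(x)\big).\tag{1}$$
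Write $U(f)=y_K$. This is linear in $f$.

> **Algorithm 1**
>
> **Query$(f,\eta)$.** Recruit $L$ groups of $n(\eta)$ unused agents. Each uploads $U(f)$ and $U(\mathbf 1)$. In each group form the coordinatewise ratio $\sum_iU_i(f)/\sum_iU_i(\mathbf 1)$. Return the coordinatewise median over groups.
>
> **Server.**
> 1. Estimate $\hat d$ from a pilot set of agents. Set $Q=0$, $I=\lceil3H\rceil$, $\eta_0=\varepsilon/(32H^{3/2})$ and $\eta_1=1/(16H)$.
> 2. For $D=2^j\varepsilon$ with $j=\lceil\log_2(H/\varepsilon)\rceil,\dots,0$, run one epoch, writing $V_t=\max_aQ_t(\cdot,a)$:
>    - Set $Q_0=Q$ and $F=\text{Query}(V_0,\eta_0)$.
>    - For $t=0,\dots,I-1$, set $Q_{t+1}=r+\gamma F+\gamma\,\text{Query}(V_t-V_0,\eta_1)$.
>    - Set $Q=Q_I$.
> 3. Output $\hat Q=Q$. Let $\hat\pi(s)$ be the action in a pair $(t,a)$, $1\le t\le I$, that maximizes $Q_t(s,a)-3\varepsilon\gamma^t$ in the last epoch.

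When there are too few agents to benefit from (1), the trajectories are long enough to cover $\mathcal X$. In that case $U(f)(x)$ is instead the average of $f$ over the first $n_0$ observed successors of $x$. Appendix C.1 specifies this rule, the pilot, and $m$, $n_0$ and $n(\eta)$.

**Theorem 1 (upper bound).** Let Assumptions 1–3 hold, and let $0<\varepsilon\le\min\{1,B\}$ and $\delta\in(0,1)$. Put $L=\lceil C_0\log\frac{2NH}{\mu\varepsilon\delta}\rceil$. Let $K$ be the least positive integer with $\rho^KB\le\varepsilon/1000$, with $K=\infty$ if $\Gamma=\infty$. Suppose that
$$N\ge CL^2\Big(H+\frac{B^2}{\varepsilon^2}\Big),\qquad T\ge CL^8\Big[\tau+\frac{\tau}{\mu}\,\Phi_K\Big(\frac{N_0+H}{N}\Big)\Big].$$
Then, with probability at least $1-\delta$, Algorithm 1 satisfies $\|\hat Q-Q^*\|_\infty\le\varepsilon$ and $V^{\hat\pi}\ge V^*-\varepsilon$. Each agent is contacted at most once and exchanges $O(|\mathcal X|)$ numbers.

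**Remark 1.** Local steps serve a statistical purpose here. With $K=1$, the ratio simply pools the data and converges to $\mathbb E[d_iP_if]/d$. Each further step multiplies the bound on the selection bias by $\rho$, at the price of higher variance. For short trajectories the step sizes in (1) are far above one. An individual agent's output is then useless, but the average over agents is accurate.

## 5 Lower Bounds under Model Mismatch

### 5.1 The $N^{1/K}$ Barrier

**Theorem 2 (lower bound).** Let $\gamma\ge1/2$, $\Delta^2\le1/(4H)$, $1<\Gamma<\infty$ and $4\le|\mathcal S|\le3+1/(4\mu)$, and suppose
$$\mu\le\min\Big\{\frac1{16\Gamma^2},\ \frac{\tau}{64\Gamma^2H},\ \frac{\tau\Delta^2}{16(\Gamma-1)^2}\Big\}.\tag{2}$$
Let $K\ge1$ be any integer with $256\,\varepsilon\le\rho^{K-1}B$. Consider an estimator that sees all $NT$ transitions. Suppose that it achieves $\|\hat V-V^*\|_\infty\le\varepsilon$ with probability at least $3/4$ for every two-action population satisfying Assumptions 1–3, started in stationarity. Then
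$$N\ge c\,\frac{B^2}{\varepsilon^2}\qquad\text{and}\qquad T+\tau\ge\frac{c}{\Gamma^4}\cdot\frac\tau\mu\,\Phi_K\Big(\frac{N_0}{N}\Big).$$
The same holds for policy evaluation under i.i.d. sampling, and under Markovian sampling if $\tau\ge H$.

**Remark 2.** The proof builds two populations with different true values. An agent's data have exactly the same law under both unless the agent enters a rare region at least $K$ times. Few agents do, and this produces the $K$-th root. Condition (2) only asks that some states be rare, as they must be in a large state space.

### 5.2 Unrestricted Visit Rates

**Corollary 1.** Let $\Gamma=\infty$, $N\ge3$, $\varepsilon\le B/700$ and $\mu\le c\Delta^2/\log^2N$, with $\gamma$, $\Delta$ and $|\mathcal S|$ as in Theorem 2. Any estimator as in that theorem needs
$$T+\tau\ge\frac{c}{\log^4N}\cdot\frac\tau\mu\,\max\Big\{1,\frac{N_0}N\Big\}.$$

Thus even a constant-factor improvement on a lone agent's error requires trajectories nearly as long as the covering scale.

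**Remark 3 (the bounds match).** For $\varepsilon<B$, let $K$ be the least integer with $\rho^KB\le\varepsilon$, and put
$$\boxed{\,T^\star=\tau+\frac\tau\mu\max\Big\{\frac{N_0}N,\Big(\frac{N_0}N\Big)^{1/K}\Big\}.}$$
In the common range of the results above, a length of $\tilde O(T^\star)$ suffices for accuracy $1000\varepsilon$, and $T+\tau=\tilde\Omega(T^\star)$ is necessary for accuracy $\varepsilon/256$. This assumes $\varepsilon\le\Delta H$, which absorbs the additive $H$ in Theorem 1. The factor $\Gamma^{-4}$ is polylogarithmic when $\Gamma\le2\lceil\log N\rceil+1$. For larger $\Gamma$, the class contains the instances used in Corollary 1.

## 6 Extensions

Much of the literature [10–12] works with the averaged kernel $\bar P=\frac1N\sum_iP_i$. The same law governs this target.

**Corollary 2 (averaged environment).**

(a) Fix $N$ agents, and suppose Assumptions 1–3 hold for the uniform distribution on them. Then Theorem 1 holds for the target $\bar P$, with $T$ multiplied by $L$, at most $L$ contacts per agent, and failure probability $2\delta$.

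(b) If $N\ge B^2/\varepsilon^2$, the bound on $T$ in Theorem 2 also holds when the target is the value of the realized average $\bar P$.

Function approximation does not avoid the barrier.

**Proposition 1 (linear features).** Let $\gamma=1/2$ and $\Delta\le1/3$. For all $N$ and $T$ there are two populations of Markov reward processes on a common finite state space with these properties.

- Any two agents' transition probabilities agree entrywise up to a factor $1+O(\Delta)$, and Assumption 3 holds with $\tau=4$.
- The true value function lies in the span of three known indicator features, each with stationary mass at least $1/7$ for every agent.
- Under one of the two populations, any given estimator based on $N$ trajectories of length $T$ has sup-norm error at least $c\Delta^2$ with probability at least $1/3$.

## 7 Conclusion

Mismatched agents can learn the true value function, and a near-optimal policy, without any of them covering the state space. In that regime, however, more agents shorten the trajectories only at rate $N^{1/K}$. Our characterization leaves logarithmic factors and a constant factor in the accuracy. The algorithm assumes $\varepsilon\le1$ and known bounds $\Delta,\Gamma,\mu,\tau$. The lower bound concerns value estimation with $\Delta^2\le1/(4H)$. Removing these restrictions, and finding structure that restores linear speedup, remain open.

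## References

1. A. Beikmohammadi, S. Khirirat, P. Richtárik, S. Magnússon. Collaborative value function estimation under model mismatch: A federated temporal difference analysis. arXiv:2503.17454, 2025.
2. M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
3. A. Sidford, M. Wang, X. Wu, L. F. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS, 2018.
4. M. J. Wainwright. Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697, 2019.
5. G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction. NeurIPS, 2020.
6. Y. Peng. Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880, 2026.
7. S. Khodadadian, P. Sharma, G. Joshi, S. T. Maguluri. Federated reinforcement learning: Linear speedup under Markovian sampling. ICML, 2022.
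8. J. Woo, G. Joshi, Y. Chi. The blessing of heterogeneity in federated Q-learning: Linear speedup and beyond. ICML, 2023.
9. S. Salgia, Y. Chi. The sample-communication complexity trade-off in federated Q-learning. arXiv:2408.16981, 2024.
10. H. Jin, Y. Peng, W. Yang, S. Wang, Z. Zhang. Federated reinforcement learning with environment heterogeneity. AISTATS, 2022.
11. L. Wang, P. Yang, L. Su. On the convergence rates of federated Q-learning across heterogeneous environments. *TMLR*, 2025.
12. H. Wang, A. Mitra, H. Hassani, G. J. Pappas, J. Anderson. Federated TD learning with linear function approximation under environmental heterogeneity. *TMLR*, 2024.
13. P. Mangold et al. SCAFFLSA: Taming heterogeneity in federated linear stochastic approximation and TD learning. NeurIPS, 2024.
14. F. Zhu, A. Mitra, R. W. Heath. Achieving tighter finite-time rates for heterogeneous federated stochastic approximation under Markovian sampling. *TMLR*, 2026.
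15. L. Leskelä, M. Dreveton. Robust estimation of a Markov chain transition matrix from multiple sample paths. *Statistica Neerlandica*, 2026.
16. Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.
17. J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections, 2008.
18. Z. Zeng, S. Balakrishnan, Y. Han, E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
19. D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 1953.
20. Z. Charles, J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.
21. D. A. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

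## A Notation

The symbols $c,C,C_0,C_1,C_2$ denote positive universal constants, and $c,C$ may change from line to line. Unmarked norms are sup norms, and $\Phi_\infty(z)=\max\{z,1\}$.

For distributions $\nu,\nu'$, put $\mathsf h^2(\nu,\nu')=\sum(\sqrt\nu-\sqrt{\nu'})^2$. We use the standard facts that $\mathsf h^2$ is subadditive over products and that
$$\mathrm{TV}^2\le\mathsf h^2\le\sum\frac{(\nu-\nu')^2}{\nu+\nu'}\le\min\{2,\,2\mathsf h^2\}.\tag{3}$$

## B Basic Inequalities

In Lemmas 1 and 2 we fix $x$ and drop it from the notation. We write $\sigma=\sigma_x(f)$ and $\bar f=f-Pf(x)\mathbf 1$.

**Lemma 1 (local steps).** Suppose that $\rho^K\le10^{-3}$, that $|\hat d/d-1|\le\rho/(2K)$, and that each agent's blocks are independent and stationary given the agent. Put $G=512K^4(1+1/(m\mu))$. Then $\Gamma\le4K$, and the output of (1) satisfies
$$|\mathbb EU(\mathbf 1)-1|\le6\rho^K,\qquad |\mathbb EU(\bar f)|\le6\rho^K\Delta\sigma,$$
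$$\operatorname{Var}U(\mathbf 1)\le G^K,\qquad \mathbb EU(\bar f)^2\le4G^K(\Delta^2+1/\tau)\sigma^2.$$

*Proof.* **Step 1) The residual polynomial.** We have $\rho'^K\le e\rho^K<1/e$, so $1-\rho'\ge1/(2K)$. Hence $\Gamma':=(1+\rho')/(1-\rho')\le4K$. Also $\Gamma'/\Gamma\ge(1-\rho)/(1-\rho')\ge1+\rho/K$. It follows that $u:=d_i/\hat d$ lies in $[1/\Gamma',\Gamma']$, as do all the $u_j$.

The map $z(u)=((1-\rho'^2)u-1-\rho'^2)/(2\rho')$ sends this interval onto $[-1,1]$. It sends the $u_j$ to the roots of the Chebyshev polynomial $\mathsf T_K$. Since $|\mathsf T_K(z(0))|=(\rho'^K+\rho'^{-K})/2$,
$$R(u):=\prod_{j=1}^K\Big(1-\frac u{u_j}\Big)=\frac{\mathsf T_K(z(u))}{\mathsf T_K(z(0))}\qquad\text{satisfies}\qquad|R(u)|\le2\rho'^K\le6\rho^K.$$

**Step 2) Means.** Write (1) as $y_j=(1-Z_j)y_{j-1}+W_j(f)$, where
$$W_j(f)=\frac1{u_j\hat d\,m\tau}\sum_{t\in\text{batch }j}\mathbf 1\{X_t=x\}f(S'_t),\qquad Z_j=W_j(\mathbf 1).$$
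Then
$$U(f)=\sum_{j}W_j(f)\prod_{l>j}(1-Z_l),\qquad 1-U(\mathbf 1)=\prod_j(1-Z_j).\tag{4}$$
Let $\mathbb E_i$ denote expectation given the agent. The batches are independent and $\mathbb E_iW_j(f)=(u/u_j)P_if$. The sum in (4) therefore telescopes to $\mathbb E_iU(f)=(1-R(u))P_if$.

Taking $f=\mathbf 1$ gives the first bound. Next put $\xi=P_i\bar f$. Then $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\Delta^2\sigma^2$, so $|\mathbb EU(\bar f)|=|\mathbb E[R(u)\xi]|\le6\rho^K\Delta\sigma$.

**Step 3) Second moments.** The frequency of $x$ in one block lies in $[0,1]$ and has mean $d_i$. Its variance is thus at most $d_i\le d_i^2/\mu$. Since $\mathbb E_iZ_j\le\Gamma'^2\le16K^2$, we get $\mathbb E_iZ_j^2\le G/2$ and $\mathbb E_i(1-Z_j)^2\le G$. With (4), this bounds $\operatorname{Var}U(\mathbf 1)$.

Let $\sigma_i^2$ be the variance of $f$ under $P_i(\cdot\mid x)$. The quantity $W_j(\bar f)-\xi Z_j$ is a sum of martingale differences, with second moment
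$$\frac{(\mathbb E_iZ_j)^2\sigma_i^2}{m\tau d_i}\le\frac{G\sigma_i^2}{2\tau}.$$
Hence $\mathbb E_iW_j(\bar f)^2\le G(\xi^2+\sigma_i^2/\tau)$. Minkowski's inequality and independence in (4) give
$$\big(\mathbb E_iU(\bar f)^2\big)^{1/2}\le(\xi^2+\sigma_i^2/\tau)^{1/2}\sum_{j=1}^KG^{j/2}\le2G^{K/2}(\xi^2+\sigma_i^2/\tau)^{1/2}.$$
Square and average over the agent, using $\mathbb E\sigma_i^2\le\sigma^2$. ∎

**Lemma 2 (aggregation).** Let the agents' linear maps $U$ be i.i.d., with
$$|\mathbb EU(\mathbf 1)-1|\le\tfrac14,\quad \operatorname{Var}U(\mathbf 1)\le v,\quad|\mathbb EU(\bar f)|\le\tfrac14\eta\sigma,\quad\mathbb EU(\bar f)^2\le v'\sigma^2.$$
Take $n(\eta)=\lceil128\max\{v,v'/\eta^2\}\rceil$. Then $|\mathrm{Query}(f,\eta)-Pf|\le\eta\sigma$ at $x$ with probability at least $1-e^{-L/8}$.

*Proof.* Let $\bar U$ be a group average. The group's ratio minus $Pf$ equals $\bar U(\bar f)/\bar U(\mathbf 1)$. By Chebyshev's inequality, each of the events $\bar U(\mathbf 1)\ge1/2$ and $|\bar U(\bar f)|\le\eta\sigma/2$ fails with probability at most $1/8$. So each group is accurate with probability at least $3/4$, however a zero denominator is treated. Hoeffding's inequality then bounds the probability that half of the groups are inaccurate. ∎

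**Lemma 3 (total variance).** In the true model, for every policy and every initial pair,
$$\mathbb E\sum_{t\ge0}\gamma^t\sigma_{X_t}(V^*)\le\sqrt3\,H^{3/2}.$$

*Proof.* Let $g=H-V^*\in[0,H]$ and $x=(s,a)$. We have $V^*(s)\ge\gamma PV^*(x)\ge PV^*(x)-1$. So $Pg(x)\ge g(s)-1$, which gives $(Pg(x))^2\ge g(s)^2-2H$. Since $(1-\gamma)g^2\le H$,
$$\sigma_x^2(V^*)\le\gamma P(g^2)(x)-g(s)^2+3H.$$
Telescoping gives $\mathbb E\sum_t\gamma^t\sigma^2_{X_t}(V^*)\le3H^2$. Now apply Cauchy–Schwarz. ∎

**Lemma 4 (one epoch).** Let $\varepsilon\le\min\{1,D\}$ and $\|Q_0-Q^*\|\le D$. Suppose every query of the epoch has error at most $\eta\sigma_x(f)$ at every $x$. Then $\|Q_I-Q^*\|\le D/2$. If $D=\varepsilon$, then also $V^{\hat\pi}\ge V^*-\varepsilon$.

*Proof.* **Step 1) The first query perturbs the reward.** Put $\tilde r=r+\gamma(F-PV_0)$, and use tildes for values under the reward $\tilde r$ and kernel $P$. We have $|\tilde r-r|(x)\le\eta_0(\sigma_x(V^*)+D)$. By Lemma 3, every policy $\pi$ satisfies
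$$\|\tilde Q^\pi-Q^\pi\|\le\eta_0(\sqrt3H^{3/2}+HD)\le D/8.\tag{5}$$
In particular, $\|Q_0-\tilde Q^*\|\le D':=9D/8$.

**Step 2) The inner loop.** Write $Q_{t+1}=\tilde r+\gamma PV_t+e_t$. If $\|Q_t-\tilde Q^*\|\le D'$, then $\|V_t-V_0\|\le2D'$ and $\|e_t\|\le D'/(8H)$. In that case
$$\|Q_{t+1}-\tilde Q^*\|\le\gamma\|Q_t-\tilde Q^*\|+D'/(8H)\le D'.$$
By induction this holds for all $t$. Hence $\|Q_I-\tilde Q^*\|\le(e^{-3}+1/8)D'\le D/5$, and (5) gives the first claim.

**Step 3) The policy.** Let $M_t=V_t-3D\gamma^t$ and $M=\max_{1\le t\le I}M_t$. Since $V_0-V_I\le2D'\le3D(1-e^{-3})$, we also have $M_0\le M$. For the pair $(t,a)$ that defines $\hat\pi(s)$,
$$M(s)=(\tilde r+\gamma PM_{t-1}+e_{t-1})(s,a)\le(\tilde r+\gamma PM)(s,a)+D'/(8H).$$
Iterating this inequality gives $\tilde V^{\hat\pi}\ge M-D'/8\ge M_I-D'/8\ge\tilde V^*-D/2$. Applying (5) twice gives $V^{\hat\pi}\ge V^*-3D/4$. ∎

## C Proof of Main Results

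### C.1 Proof of Theorem 1

Write $\Phi=\Phi_K((N_0+H)/N)$. Until Step 4, assume that blocks are independent and stationary given the agent.

**Step 1) Count the agents.** There are at most $L$ epochs. Each has one query at accuracy $\eta_0$ and at most $4H$ queries at accuracy $\eta_1\ge\eta_0$. With the group sizes of Lemma 2, and since $\varepsilon\le1$, the queries use at most
$$C_1L^2\big(H(1+v)+v'H^3/\varepsilon^2\big)\tag{6}$$
agents. Put $N_1=C_2L^2(H+N_0)$ for a large constant $C_2\ge C_1$, and let $\vartheta=(N_1/N)^{1/K}$.

**Step 2) Short trajectories.** Suppose $K<\infty$ and $\vartheta\le1/(1024K^4)$. Then $N\ge1024^K$, so $K\le L$. Use (1) with $m=\lceil1024K^4\vartheta/\mu\rceil$. This choice gives $G\le1/\vartheta$, that is, $N_1G^K\le N$.

If $K=1$, then $\hat d$ cancels from every ratio. No pilot is needed, and we may analyze the algorithm with $\hat d=d$.

If $K\ge2$, each pilot agent reports its visit frequencies in one batch. At $x$, this has mean $d(x)$ and second moment at most $\Gamma^2(1+1/(m\mu))d(x)^2\le Gd(x)^2$. Let $\hat d$ be the median of $L$ group means, each over $\lceil16GK^2/\rho^2\rceil$ agents. As in Lemma 2, $|\hat d(x)/d(x)-1|\le\rho/(2K)$ except with probability $e^{-L/8}$. Minimality of $K$ gives $\rho B>\varepsilon/1000$, so $\rho^{-2}\le10^6N_0$. Since also $GK^2\le G^K$, the pilot uses at most $CLG^KN_0$ agents.

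We have $\rho^K\le10^{-3}$ and $6\rho^K\Delta\le\eta_0/4$. By Lemma 1, Lemma 2 applies with $v=G^K$ and $v'=4G^K(\Delta^2+1/\tau)$. By (6), the queries and the pilot together use at most $N_1G^K\le N$ agents. Since $\vartheta\le C_2L^2\Phi$, each agent uses $Km\le CL^7(1+\Phi/\mu)$ blocks.

**Step 3) Long trajectories.** In the remaining case, $\vartheta\ge1/(1024L^4)$. This is immediate if $K\le L$, and otherwise $\vartheta\ge N^{-1/L}\ge1/e$. Consequently
$$\max\{1,N_1/N\}\le1024L^4\,\Phi_K(N_1/N)\le CL^6\Phi.$$
Set $n_0=\lceil2\tau\max\{1,N_1/N\}\rceil$, and let each agent collect $m=\lceil8Ln_0/(\tau\mu)\rceil\le CL^7\Phi/\mu$ blocks. By the Chernoff bound for the block frequencies, a given agent visits a given $x$ at least $\tau m\mu/2\ge n_0$ times, except with probability $e^{-L}$.

Generate the successors of $x$ in advance, as an i.i.d. list from $P_i(\cdot\mid x)$. On the event above, the agent's report equals the average of $f$ over the first $n_0$ entries. That average is unbiased, and it satisfies Lemma 2 with $v=0$ and $v'=\Delta^2+1/n_0$. By (6) and the hypothesis on $N$, the number of agents used is at most
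$$C_1L^2\Big(H+\frac{B^2}{\varepsilon^2}\Big)+\frac{C_1L^2H^3}{n_0\varepsilon^2}\le\frac N2+\frac N2.$$

**Step 4) Markovian sampling.** After $L\tau$ discarded steps, the state is within $2^{-L}$ of stationarity in total variation, whatever the past [21, Section 4.5]. The actual blocks can therefore be coupled with independent stationary blocks, at a cost of $2^{-L}$ in probability per block. Each block uses at most $(L+1)\tau$ transitions, which gives the stated $T$.

**Step 5) Conclusion.** Each query's target depends only on agents used earlier, so Lemma 2 applies conditionally on the past. There are at most $5HL$ queries, and $|\mathcal X|\le1/\mu$. The total number of blocks is polynomial in $N$, $L$, $H/\varepsilon$ and $1/\mu$. For large $C_0$, all the failure probabilities therefore sum to at most $\delta$. Initially $\|Q^*\|\le H\le D$, and applying Lemma 4 to each epoch completes the proof. ∎

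### C.2 Proof of Theorem 2

**Step 1) Two populations.** An agent has hidden parameters $\theta\in[0,2\pi)$ and $Y\in\{-1,1\}$. Let
$$u=u(\theta)=\frac{1+\rho^2+2\rho\cos\theta}{1-\rho^2}\in[1/\Gamma,\Gamma].$$
Give $\theta$ the density $1/(2\pi u(\theta))$. This is a Poisson kernel, with $1/u=1+2\sum_{j\ge1}(-\rho)^j\cos j\theta$. Hence
$$\mathbb E\cos j\theta=(-\rho)^j,\qquad\mathbb Eu=1,\qquad\operatorname{Var}u=\frac{(\Gamma-1)^2}{2\Gamma}.$$
The two populations, labeled $\pm$, differ only in the law of $Y$:
$$\mathbb E_\pm[Y\mid\theta]=\pm\zeta\cos((K-1)\theta),\qquad\zeta=\frac{256\,\varepsilon}{B\rho^{K-1}}\le1.$$
The two means of $Y$ have opposite signs and absolute value $256\varepsilon/B$.

Call states $1,2,3$ *rare*. Define a distribution $\omega_u$ on $\mathcal S$ by
$$\omega_u(1)=\omega_u(2)=2\mu\Gamma u,\qquad\omega_u(3)=4\mu\Gamma(\Gamma+1-u),$$
with the remaining mass spread evenly over the other states. The rare states have total mass $q=4\mu\Gamma(\Gamma+1)\le1/2$, which does not depend on $u$.

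Put $p=1/(4H)$ and $w=\Delta/(4\sqrt H)\le p/2$. Put $\kappa=4/\tau$ under Markovian sampling and $\kappa=1/H$ under i.i.d. sampling, so that $\kappa\le4/\tau$ in both. The behavior policy chooses uniformly between two actions.

- *Switch* exchanges states 1 and 2 with probability $p+wY$, and otherwise leaves the state unchanged.
- *Reset* draws a new state from $\omega_u$ with probability $\kappa$, and otherwise leaves the state unchanged.

The reward is 1 for *switch* in state 1, and 0 otherwise. The one-action version uses the average of the two kernels, with reward 1 in state 1.

**Step 2) The assumptions hold.** Both actions preserve $\omega_u$. Every entry of $\omega_u$ is at least $2\mu$, and $\omega_u/\omega_1\in[1/\Gamma,\Gamma]$. This gives Assumption 2. Under Markovian sampling, a fresh draw occurs with probability $2/\tau$ per step. Since $(1-2/\tau)^\tau<1/4$, Assumption 3 holds.

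A *switch* row has expected $\chi^2$-divergence from its mean at most $4w^2/p=\Delta^2$. For a *reset* row, convexity and (2) bound it by
$$\kappa\,\mathbb E\chi^2(\omega_u\|\omega_1)=4\kappa\mu(\Gamma+1)\operatorname{Var}u\le\frac{16\mu(\Gamma-1)^2}\tau\le\Delta^2.$$
This gives Assumption 1. The one-action version satisfies it too, again by convexity.

**Step 3) The values are separated.** Consider any average of such kernels, with switching probability $\tilde p\in[p/2,3p/2]$. Let $v_1>v_2$ be the values of always switching, from states 1 and 2.

From any state other than 1, each action reaches state 1 with probability at most $\tilde p$. For *reset*, this holds because $2\kappa\mu\Gamma^2\le p/2$ by (2). So the function equal to $v_1$ at state 1 and $v_2$ elsewhere dominates its Bellman update. Therefore $V^*(1)=v_1$ and $V^*(2)=v_2$.

Subtracting the Bellman equations at states 1 and 2 gives
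$$V^*(1)-V^*(2)=\frac1{1-\gamma+2\gamma\tilde p}\qquad\text{or}\qquad\frac1{1-\gamma+\gamma\tilde p+\gamma\kappa/2}\tag{7}$$
in the two-action and one-action versions, respectively. In the latter, our hypotheses give $\kappa\le4/H$. Both expressions are decreasing in $\tilde p$, with slope at least $H^2/23$ in absolute value.

The two true models have values of $\tilde p$ that differ by $2w\cdot256\varepsilon/B=128\varepsilon/H^2$. So the quantities in (7) differ by more than $5\varepsilon$. An $\varepsilon$-accurate estimator determines (7) to within $2\varepsilon$, and hence identifies the population with probability at least $3/4$. By (3),
$$N\,\mathsf h^2\ge1/8,\tag{8}$$
where $\mathsf h^2$ compares the two laws of one agent's data. Revealing extra information can only increase $\mathsf h^2$.

**Step 4) Fewer than $K$ rare draws reveal nothing.** An agent's data are generated from draws from $\omega_u$, made initially and at resets. Under i.i.d. sampling, each sample has its own initial draw. Reveal the record $\mathcal G$ consisting of the actions, the reset times, which draws are rare, and the outcomes of the other draws. This record is independent of $(\theta,Y)$. It determines the number $J$ of rare draws and the number $\bar n$ of transitions that start in a rare state.

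Given $\mathcal G$, the remaining data have three parts.

- A vector $\varsigma\in\{0,1\}^J$ records which rare draws fall in $\{1,2\}$. Given $\theta$, its entries are independent, with probabilities $\phi_1=u/(\Gamma+1)$ and $\phi_0=1-\phi_1$.
- Fair coins choose between states 1 and 2. They carry no information.
- A vector $z$ lists the outcomes of the *switch* actions taken in $\{1,2\}$. Its length is determined by $(\mathcal G,\varsigma)$ and is at most $\bar n$. Its law $\nu_Y$ is a product of Bernoulli$(p+wY)$ laws.

Put $\Pi_\varsigma=\prod_l\phi_{\varsigma_l}$, $A_\varsigma=\mathbb E\Pi_\varsigma$ and $D_\varsigma=\mathbb E[\Pi_\varsigma\cos((K-1)\theta)]$. The two conditional likelihoods are
$$\ell_\pm(\varsigma,z)=A_\varsigma\frac{\nu_1(z)+\nu_{-1}(z)}2\pm\zeta D_\varsigma\frac{\nu_1(z)-\nu_{-1}(z)}2.$$
If $\varsigma=0$, then $z$ is empty and the likelihoods agree. The two Bernoulli laws have squared Hellinger distance at most $4w^2/p=\Delta^2$. Hence (3) gives
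$$\mathsf h^2(\ell_+,\ell_-)\le2\min\{1,\bar n\Delta^2\}\sum_{\varsigma\ne0}\frac{\zeta^2D_\varsigma^2}{A_\varsigma}.\tag{9}$$

For $\varsigma\neq0$, one factor $\phi_1$ cancels the factor $1/u$ in the density of $\theta$. Thus
$$D_\varsigma=\frac1{\Gamma+1}\int_0^{2\pi}\Pi'(\theta)\cos((K-1)\theta)\,\frac{d\theta}{2\pi},$$
where $\Pi'$ is a product of $J-1$ factors $b+b'\cos\theta$, with $b\in[0,1]$ and $|b'|=\rho/(1+\rho)$.

Expand this product. Terms with fewer than $K-1$ cosines integrate to zero, and every other term contributes at most $\rho^{K-1}$. Therefore
$$|D_\varsigma|\le2^J\rho^{K-1}\,\mathbf 1\{J\ge K\}.\tag{10}$$
Also $\phi_0,\phi_1\ge1/(2\Gamma^2)$, so $A_\varsigma\ge(2\Gamma^2)^{-J}$. Put $\beta=16\Gamma^2$ and $\psi(j)=\beta^j\mathbf 1\{j\ge K\}$. Summing (9) over $\varsigma$ and averaging over $\mathcal G$ gives
$$\mathsf h^2\le C(\varepsilon/B)^2\,\mathbb E\big[\psi(J)\min\{1,\bar n\Delta^2\}\big].\tag{11}$$

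**Step 5) Few agents make $K$ rare draws.** In both sampling regimes, $J$ is a sum of independent Bernoulli variables. Its mean $\Lambda$ satisfies
$$\Lambda\le2q(T+\tau)/\tau\le\beta\mu(T+\tau)/\tau.\tag{12}$$
Summing over subsets of $j$ successes gives
$$\mathbb E[\beta^J\mathbf 1\{J\ge j\}]\le\mathbb E\Big[\beta^J\binom Jj\Big]\le(\beta\Lambda)^je^{\beta\Lambda}.$$
So both $\mathbb E\psi(J)$ and $\Lambda\,\mathbb E\psi(J+1)$ are at most $(\beta\Lambda)^Ke^{\beta\Lambda}$.

Under Markovian sampling, $\bar n$ counts the pairs $t\le t'<T$ such that a rare draw occurs at time $t$ and no draw occurs in $(t,t']$. The probabilities of these events sum to at most $\tau\Lambda$. Conditional on any one of them, $J$ is stochastically dominated by one plus an unconditioned copy of $J$. Under i.i.d. sampling, the same holds for the events that a sample's initial draw is rare. Since $\psi$ is nondecreasing,
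$$\mathbb E\bar n\le\tau\Lambda,\qquad\mathbb E[\psi(J)\bar n]\le\tau\Lambda\,\mathbb E\psi(J+1).$$
Substituting into (11) gives
$$\mathsf h^2\le C(\varepsilon/B)^2\min\{1,\tau\Delta^2\}(\beta\Lambda)^Ke^{\beta\Lambda}\le\frac C{N_0}(\beta\Lambda)^Ke^{\beta\Lambda}.$$
By (8), either $\beta\Lambda\ge1$ or $(\beta\Lambda)^K\ge cN_0/N$. In both cases
$$\beta\Lambda\ge c\min\{1,N_0/N\}^{1/K}.\tag{13}$$

**Step 6) The linear regime.** Repeat the argument with $u\equiv1$ and $\mathbb E_\pm Y=\pm256\varepsilon/B$. Steps 2 and 3 still apply. Inequality (9) holds with $\zeta D_\varsigma$ replaced by $(256\varepsilon/B)A_\varsigma$. Hence
$$\mathsf h^2\le C(\varepsilon/B)^2\min\{1,\tau\Lambda\Delta^2\}.$$
By (8), $N\ge cB^2/\varepsilon^2$ and $N\Lambda\ge cH^3/(\tau\varepsilon^2)$. Adding these gives $N_0/N\le C(1+\Lambda)$.

If $N\le N_0$, then $\beta\Lambda\ge c$ by (13), and so $\beta\Lambda\ge cN_0/N$. Together with (13), this shows $\beta\Lambda\ge c\,\Phi_K(N_0/N)$ for every $N$. Now (12) proves the theorem. ∎

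### C.3 Proof of Corollary 1

Apply Theorem 2 to the subclass with $K=1+\lceil\log N\rceil$ and $\Gamma=2K-1$. Then $\rho^{K-1}=(1-1/K)^{K-1}\ge1/e$, so $256\varepsilon\le\rho^{K-1}B$. Condition (2) follows from $\mu\le c\Delta^2/\log^2N$ and $\Delta^2\le1/(4H)$. Finally, $N_0\ge1$ gives $(N_0/N)^{1/K}\ge1/e$. ∎

### C.4 Proof of Corollary 2

(a) The server draws $N$ agents uniformly with replacement, and each draw uses a new stretch of that agent's data. No agent is drawn more than $L$ times, except with probability $N/L!\le\delta$. Under the coupling in Step 4 of Appendix C.1, the draws act as i.i.d. agents from a population with mean $\bar P$. Theorem 1 applies to them.

(b) With probability at least $15/16$, the average of the $Y_i$ is within $4/\sqrt N\le4\varepsilon/B$ of its mean. Step 3 of Appendix C.2 applies to every average of kernels. On this event, the possible values of (7) under the two populations are therefore at least $126\varepsilon/23>5\varepsilon$ apart. The estimator yields a test that succeeds with probability at least $11/16$. This still implies (8), and the rest of the proof is unchanged. ∎

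### C.5 Proof of Proposition 1

Use the one-action construction of Appendix C.2 with $\Gamma=1+\Delta$, $\kappa=1$, $K=2$ and $\zeta=1$. Replace the state space by $M$ copies of $\{1,2,3\}$. Each agent has an independent pair $(\theta,Y)$ for each copy. A draw picks a copy uniformly, and then picks its states $1,2,3$ with probabilities $\phi_1/2,\phi_1/2,\phi_0$. The reward is 1 in state 1 of every copy, and trajectories start in stationarity.

The entrywise and mixing bounds follow directly from the definitions. By symmetry, the true value depends only on a state's type $1$, $2$ or $3$. Each type has stationary mass at least $1/(2\Gamma(\Gamma+1))>1/7$. Formula (7) still holds, so the two true value functions differ by at least $cw\rho\ge c\Delta^2$.

Condition on the actions, the reset times and the chosen copies. Their law is the same under both populations. If no agent draws the same copy twice, then every copy has $J\le1<K$ for every agent. By (10), the two conditional laws of the data then coincide.

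A repeated draw has probability at most $N(T+1)^2/M$. For $M\ge3N(T+1)^2$, the total variation distance between the two data laws is thus at most $1/3$. Every test then errs with probability at least $1/3$ under one of the populations, which proves the claim. ∎
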